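# Subexponential Time Learnability of Cograph Pattern Languages from Random Positive Data

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear cograph pattern is a cograph in which some vertices are distinct variables that stand for arbitrary cographs. The languages of these patterns are known to be polynomial time inductively inferable from positive data. This bounds the time for one update of a hypothesis, but not the number of examples. In this paper we study the total cost of identifying a pattern with $n$ vertices when the values of its variables are drawn independently from a fixed distribution. Firstly, we show that $2^{\Omega(\sqrt n)}$ examples are necessary, for every distribution and every alphabet. Secondly, we show that $2^{\Omega(n)}$ examples are necessary for every conservative learner, and for every learner if repeated variables or general graphs of bounded treewidth are allowed. Next, we prove that an unordered tree with $n$ leaves is determined by the numbers of homomorphisms into it from trees with $O(n^{4/5})$ leaves. Finally, we use this theorem to identify every linear cograph pattern in $2^{O(n^{4/5}\log^2 n)}$ total time, under every nondegenerate distribution with a finite moment of some positive order. Thus the cost of learning linear cograph patterns lies strictly between polynomial and exponential.

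**key words:** *cograph pattern, inductive inference, sample complexity, subexponential time algorithm, tree reconstruction, computational learning theory*

## 1. Introduction

We ask how many positive examples, and how much time, are needed to learn a graph pattern. A cograph [5] is built from single vertices by disjoint union ⓪ and join ①. Shoudai, Yoshimura, Suzuki, Uchida and Miyahara [19] introduced *cograph patterns* as a model of the structure shared by the graphs in a database. Some vertices of a pattern are variables, and its language consists of the graphs obtained by substituting cographs for them. A pattern is *linear* if no variable is repeated. Using the framework of Angluin [1] and Shinohara [18], they proved that linear cograph pattern languages over an infinite alphabet are polynomial time inductively inferable from positive data.

The purpose of that theorem is efficient learning from a database. However, a polynomial update time does not tell us when the hypothesis becomes correct [16]. This question has no answer for arbitrary presentations, which may postpone the informative examples. For string patterns it is therefore studied on random data [12], [17], and we do the same for cograph patterns. We fix a distribution $D$ on cographs, and produce each example by drawing the values of the variables independently from $D$.

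The difficulty is that the vertices of an example have no names. Similar parts of a pattern cannot be followed from one example to the next. Moreover, the value of a variable may resemble a constant part, or may split into several components.

Our main result is that the number of examples and the total time needed to identify a linear cograph pattern with at most $n$ vertices both lie between
$$2^{\Omega(\sqrt n)}\qquad\text{and}\qquad 2^{O(n^{4/5}\log^2 n)} .$$

Firstly, we prove the lower bound. It holds for every $D$ and uses no complexity assumption. So there is no distribution under which polynomial time inferability gives identification from polynomially many examples.

Secondly, we show that every conservative learner, including that of [19], needs $2^{\Omega(n)}$ examples. All learners need that many if variables may be repeated, or if cographs are replaced by graphs of bounded treewidth.

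Thirdly, we prove a theorem on unordered trees. On a set of trees with $N$ leaves in total, every real function is a linear combination of homomorphism counts from trees with at most $N^{4/5}$ leaves. Heights and degrees are unrestricted.

Finally, we compute these counts for the cotree of the unknown pattern from random examples, and rebuild the pattern from them. This gives the upper bound over every alphabet, and in particular for unlabeled graphs. We do not determine the exact exponent between $1/2$ and $4/5$.

For strings, Kearns and Pitt [12] learned patterns with a fixed number of variables under product distributions. Rossmanith and Zeugmann [17] obtained exact identification with a bound exponential in the number of variables, and Case et al. [3] obtained a polynomial bound for a subclass of the regular patterns. We know of no earlier bounds of this kind for cograph patterns. Reconstruction from noisy copies has been studied for trees of known shape [7], and for arbitrary graphs, where exponentially many copies are necessary [13]. Homomorphism counts from trees of unrestricted size are known to determine a tree (see [8]). If one counts subgraphs with few *vertices*, a linear number of vertices is necessary (see [11], and [4] for leaf-induced subtrees). Our theorem shows that a sublinear number of *leaves* suffices.

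Several of our tools are borrowed. The link between sample complexity and the degree of separating invariants is familiar from multi-reference alignment [15]. The recursion in Theorem 1 imitates the classical quadratic size formula for parity. Theorem 2 uses a twist in the manner of [2], and the encoding of a graph by disjoint edges from [19]. We also use a leading monomial count of the footprint type [10], multiplication in an algebra of functions to recover a finite set [14], and factorial cumulants of point processes [6].

The rest of the paper is arranged as follows. Section 2 defines patterns, random data and tests. Section 3 proves the lower bounds and reduces learning to a reconstruction problem and a counting problem. These are solved in Sect. 4 and Sect. 5, respectively. Section 6 lists open problems.

## 2. Preliminaries

Let $\Sigma$ be a nonempty finite or countable alphabet, and $\mathcal X$ an infinite set of variable labels disjoint from $\Sigma$. Labels are compared in unit time. Graphs are finite, nonempty, simple and vertex-labeled, and isomorphic graphs are identified. We write $|G|$ for the number of vertices of $G$. Logarithms have base 2, except for the formal power series in Lemma 4.

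**Definition 1 (Cograph pattern):** The graph $G⓪G'$ is the disjoint union of $G$ and $G'$. The graph $G①G'$ is their disjoint union together with all edges between them. A *cograph* is a graph built from single vertices by these operations.

A *graph pattern* is a graph labeled by $\Sigma\cup\mathcal X$, and its vertices with labels in $\mathcal X$ are *variables*. It is a *cograph pattern* if it is a cograph, and it is *linear* if no label in $\mathcal X$ occurs twice.

A *substitution* $\theta$ assigns a cograph over $\Sigma$ to each variable label. The graph $g\theta$ is obtained from $g$ by replacing each variable labeled $x$ with a copy of $\theta(x)$, all of whose vertices inherit the adjacencies of that variable. The *language* $L(g)$ is the set of all graphs $g\theta$.

**Definition 2 (Random positive data):** Let $D$ be a probability distribution on the cographs over $\Sigma$. A *random example* of $g$ is $g\theta$, where the values $\theta(x)$ are drawn independently from $D$. Its distribution is denoted by $P_g$. We call $D$ *admissible* if its support contains at least two graphs and $\mathbb E_{H\sim D}|H|^\varepsilon<\infty$ for some $\varepsilon>0$.

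**Definition 3 (Learner):** A *learner* for a class $\mathcal P$ of patterns under $D$ is a randomized procedure that may depend on $D$ and may draw graphs from $D$. It receives an integer $n\ge2$ and independent random examples of an unknown $g\in\mathcal P$ with $|g|\le n$. With probability at least $2/3$, it must output a pattern whose language is $L(g)$.

Some knowledge of $D$ is indispensable, since $g$ under $D$ produces the same data as a single variable under $P_g$. Constants in asymptotic notation may depend on $D$.

**Proposition 1:** Let $g,h\in\mathcal P$ have at most $n$ vertices. If $L(g)\ne L(h)$ and $\|P_g-P_h\|_1\le\delta$, then every learner for $\mathcal P$ needs at least $2/(3\delta)$ examples.

*Proof.* The probabilities of an output with language $L(g)$ under the two targets must differ by at least $1/3$. With $k$ examples they differ by at most $k\delta/2$. □

A *tree* is a finite rooted unordered tree with labeled leaves and unlabeled internal nodes, taken up to isomorphism. Unless stated otherwise, the labels lie in $\Lambda=\Sigma\cup\{\xi\}$, where $\xi$ is a new symbol that marks variables. A single leaf is denoted by its label. We write $|T|$ for the number of **leaves** of $T$, and $T[v]$ for the subtree rooted at $v$. For a finite set $S$ of trees, let $\|S\|=\sum_{T\in S}|T|$.

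The tree whose root has the subtrees $T_1,\dots,T_k$ $(k\ge1)$ is written $\langle T_1,\dots,T_k\rangle$, and the $T_i$ are called its *children*. We put $\langle T\rangle^0=T$ and $\langle T\rangle^{d+1}=\langle\langle T\rangle^d\rangle$.

**Definition 4 (Cotree):** Let $g$ be a linear cograph pattern. Its *0-parts* are its connected components. Its *1-parts* are the subpatterns induced by the components of its complement. For $\tau\in\{0,1\}$, the tree $\mathrm{cot}_\tau(g)$ has one child for each $\tau$-part $f$ of $g$. If $f$ is a single vertex, this child is a leaf with the label of $f$, where every variable label is written as $\xi$. Otherwise the child is $\mathrm{cot}_{1-\tau}(f)$.

For a cograph with at least two vertices, exactly one of the graph and its complement is disconnected [5]. Hence the recursion ends, and every internal node other than the root has at least two children. We call a tree with this property a *pattern tree*, provided that it is not the single leaf $\xi$. The tree $\mathrm{cot}_\tau(g)$ has $|g|$ leaves and height at most $|g|$. It determines $g$ up to the names of the variables. Indices $\tau$ are always read modulo 2.

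Let $D_\tau$ be the distribution of $\mathrm{cot}_\tau(H)$ for $H\sim D$. For a pattern tree $T$, let $Q_\tau(T)$ be the distribution of the following random tree. Independently for each $\xi$-leaf of $T$, of depth $j$ say, delete the leaf, draw a tree from $D_{\tau+j-1}$, and identify its root with the parent of the deleted leaf.

**Proposition 2:** If $g$ is a linear cograph pattern and $G\sim P_g$, then $\mathrm{cot}_\tau(G)$ has distribution $Q_\tau(\mathrm{cot}_\tau(g))$.

*Proof.* A connected pattern with at least two vertices stays connected under substitution, and the same holds for complements. So each $\tau$-part of $g$ that is not a single variable yields exactly one $\tau$-part of $g\theta$. A part that is a single variable $x$ yields the $\tau$-parts of $\theta(x)$. The statement follows by induction on the height of $\mathrm{cot}_\tau(g)$. □

**Definition 5 (Test):** A *test* is a tree with leaf labels in $\Lambda\cup\{*\}$. A test defines a function on trees as follows. We put $*(T)=1$. For $a\in\Lambda$, we put $a(T)=1$ if $T$ is the leaf $a$, and $a(T)=0$ otherwise. Finally,
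$$\langle t_1,\dots,t_k\rangle(T)=\prod_{i=1}^k\ \sum_{A\text{ a child of }T}t_i(A),$$
where children are counted with multiplicity. The *branching depth* $b(t)$ is the largest number of nodes with at least two children on a path from the root of $t$ to a leaf. For a real $N\ge1$, we call $t$ *$N$-small* if $|t|\le N^{4/5}$ and $b(t)\le\log N$.

Thus $t(T)$ counts the maps from $t$ to $T$ that preserve the root, the parent relation, and all labels other than $*$. The next facts follow directly from the definition.

**Proposition 3:**

1. The value $t(T)$ is an integer between $0$ and $|T|^{|t|}$. It is $0$ if $t$ is higher than $T$, or has a label in $\Lambda$ that does not occur in $T$.
2. The value $\langle t\rangle^d(T)$ is the sum of $t(T[v])$ over the nodes $v$ of depth $d$.
3. A pointwise product of tests $t_1,\dots,t_k$ is either zero or a test. In the latter case it has at most $\sum_i|t_i|$ leaves and branching depth at most $1+\max_i b(t_i)$, and it is no higher than the highest $t_i$.

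For item 3, note that tests with internal roots are multiplied by identifying their roots.

## 3. Learning Cograph Pattern Languages from Random Positive Data

In this section we prove the lower bounds. We then define the two problems treated in Sect. 4 and Sect. 5, and derive the main result. For the lower bounds $D$ is arbitrary, and we fix a graph $H$ with $p=D(H)>0$.

**Theorem 1:** For every $D$, every learner for the linear cograph patterns under $D$ needs $2^{\Omega(\sqrt n)}$ examples.

*Proof.* Let $m=\lceil16/p\rceil$, and define
$$g_0=x_1⓪x_2⓪\cdots⓪x_m,\qquad h_0=H⓪x_2⓪\cdots⓪x_m,$$
$$g_{k+1}=(g_k①g_k)⓪(h_k①h_k),\qquad h_{k+1}=(g_k①h_k)⓪(g_k①h_k).$$
Each copy of $g_k$ or $h_k$ receives new variable labels. So $g_k$ and $h_k$ are linear and have at most $4^k(m+|H|)$ vertices. Let $\delta_k=\|P_{g_k}-P_{h_k}\|_1$.

*Claim 1.* $\delta_0\le1/4$.

*Proof of Claim 1.* Draw an $m$-tuple from $D^m$ and overwrite a uniformly chosen entry with $H$. The disjoint union of the entries has distribution $P_{h_0}$. The new tuple has density $X/(mp)$ with respect to $D^m$, where $X$ is the number of entries equal to $H$. Under $D^m$, the variable $X$ is binomial with mean $mp$. Hence $\delta_0\le\mathbb E|X/(mp)-1|\le(mp)^{-1/2}\le1/4$. (*End of Proof of Claim* 1)

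*Claim 2.* $\delta_{k+1}\le2\delta_k^2$.

*Proof of Claim 2.* Extend ⓪ and ① bilinearly to summable real functions on cographs. Both operations are commutative, and the $\ell_1$-norm is submultiplicative for both. Put $\alpha=P_{g_k}$, $\beta=P_{h_k}$, $u=\alpha①\alpha$, $v=\alpha①\beta$ and $w=\beta①\beta$. Then
$$P_{g_{k+1}}-P_{h_{k+1}}=u⓪w-v⓪v=(u-v)⓪(w-v)+v⓪(u+w-2v).$$
Here $u-v=\alpha①(\alpha-\beta)$, $w-v=\beta①(\beta-\alpha)$ and $u+w-2v=(\alpha-\beta)①(\alpha-\beta)$. So each of the two summands has norm at most $\delta_k^2$. (*End of Proof of Claim* 2)

*Claim 3.* There is a graph $G_k\in L(g_k)\setminus L(h_k)$.

*Proof of Claim 3.* Let $G_0$ consist of $m$ disjoint cliques with $|H|+1$ vertices each. It is not in $L(h_0)$, whose members have a component with at most $|H|$ vertices.

Given $G_k$, choose $F\in L(h_k)$ and put $G_{k+1}=(G_k①G_k)⓪(F①F)\in L(g_{k+1})$. If $G_{k+1}\in L(h_{k+1})$, then its component $G_k①G_k$ equals $G'①F'$ for some $G'\in L(g_k)$ and $F'\in L(h_k)$. The graphs $G_k,G',F'$ are disconnected, so their complements are connected. Comparing 1-parts gives $G_k=F'$, a contradiction. (*End of Proof of Claim* 3)

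By Claims 1 and 2, $2\delta_k\le2^{-2^k}$. Take the largest $k$ with $4^k(m+|H|)\le n$. Then $2^k=\Omega(\sqrt n)$, and Proposition 1 applies by Claim 3. □

An inference procedure is *conservative* if it keeps its hypothesis until an example contradicts it. The procedures obtained from the framework of [1], [18] are conservative. They need more examples than Theorem 1 requires.

**Proposition 4:** Consider a conservative procedure that identifies every linear cograph pattern language in the limit from positive data. For every $D$, it needs $2^{\Omega(n)}$ random examples of $g=x_1⓪\cdots⓪x_n$ to reach the hypothesis $L(g)$ with probability $2/3$.

*Proof.* Let $h=H⓪x_2⓪\cdots⓪x_n$. As in Claim 3, $L(h)\subsetneq L(g)$. The first $k$ examples all lie in $L(h)$ with probability at least $1-k(1-p)^n$. On such data the procedure cannot conjecture $L(g)$, because it would then keep this hypothesis on a presentation of $L(h)$ that extends the data. □

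For two natural larger settings, no learner avoids an exponential bound.

**Theorem 2:** For every $D$, every learner needs $2^{\Omega(n)}$ examples for each of the following classes:

1. the cograph patterns in which every variable label occurs at most twice;
2. the linear graph patterns of treewidth at most $|H|+5$.

*Proof.* Let $m\ge3$. In each case we construct patterns $g$ and $h$ with $O(m)$ vertices and variable labels $x_i,y_i$ $(1\le i\le m)$. The index $m+1$ means $1$.

In case 1, $g$ is the disjoint union of the edges $x_i①x_{i+1}$ and $y_i①y_{i+1}$ for $1\le i\le m$. In $h$, the two edges with $i=m$ are replaced by $x_m①y_1$ and $y_m①x_1$.

In case 2, let $R$ be the graph with vertices $u_i^a$ and $v_i^{ab}$ $(a,b\in\{0,1\})$ whose edges join $v_i^{ab}$ to $u_i^a$ and to $u_{i+1}^b$. All $u_i^a$ receive the same label from $\Sigma$. To obtain $g$, label $v_i^{00}$ by $x_i$ and $v_i^{11}$ by $y_i$, and substitute $H$ for $v_i^{01}$ and $v_i^{10}$. The pattern $h$ differs only for $i=m$. There $v_m^{01}$ and $v_m^{10}$ are labeled $x_m$ and $y_m$, and $H$ is substituted for the other two vertices. Both patterns have a path decomposition whose bags consist of the vertices $u_1^a,u_i^a,u_{i+1}^a$ and one variable or one copy of $H$.

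In both cases, suppose that $\theta(x_i)=\theta(y_i)=H$ for some $i$, and take the least such $i$. Let $\theta'$ be obtained by exchanging the values of $x_j$ and $y_j$ for all $j>i$. Then $g\theta$ and $h\theta'$ are isomorphic. In case 1 they have the same components, and in case 2 an isomorphism exchanges $u_j^0$ and $u_j^1$ for all $j>i$. The map $\theta\mapsto\theta'$ is a probability preserving involution on an event of probability $1-(1-p^2)^m$. Hence $\|P_g-P_h\|_1\le2(1-p^2)^m$. By Proposition 1, it remains to show that $L(g)\ne L(h)$.

In case 1, the edges of $g$ describe two $m$-cycles on the variable labels, and those of $h$ describe one $2m$-cycle. Substitute edgeless graphs of distinct sizes for the labels of $h$. Each component of the result has exactly two 1-parts. If the result were in $L(g)$, we would obtain a homomorphism from the two $m$-cycles to the $2m$-cycle that is bijective on edges. This is impossible, since a $2m$-cycle has no closed trail of length $m$.

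In case 2, recall that a *module* is a vertex set whose members have the same neighbors outside it. The graph $R$ is connected and bipartite, and its vertices have distinct neighborhoods. So its only nonempty proper modules are single vertices. When graphs are substituted for the vertices of such a graph with at least four vertices, they are exactly the maximal proper modules of the result [9]. Substitute cliques with $|H|+1$ vertices for the variables of $h$. If the result were in $L(g)$, an automorphism of $R$ would map the variable positions of $h$ onto those of $g$. But these positions, together with their neighbors, induce one cycle for $h$ and two cycles for $g$. □

We now turn to the upper bound. For a finite $\Sigma_0\subseteq\Sigma$, let $\mathcal T(n,\Sigma_0)$ be the set of tests $t$ with labels in $\Sigma_0\cup\{\xi,*\}$, height at most $n$, $|t|\le3n^{4/5}$ and $b(t)\le\log n+1$.

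A test can be described by listing its leaves in depth-first order. For each leaf we give its label, its depth, and the depth of its lowest common ancestor with the preceding leaf. Hence $\mathcal T(n,\Sigma_0)$ can be enumerated in $(n+|\Sigma_0|)^{O(n^{4/5})}$ time.

An *$n$-profile* of a linear cograph pattern $g$ consists of a finite set $\Sigma_0$ that contains all labels from $\Sigma$ occurring in $g$, and the table of the values $t(\mathrm{cot}_0(g))$ for $t\in\mathcal T(n,\Sigma_0)$.

**Reconstruction Problem**
**Instance:** An integer $n$ and an $n$-profile of a linear cograph pattern $g$ with $|g|\le n$.
**Question:** Find $g$, up to the names of its variables.

**Theorem 3:** The Reconstruction Problem is solvable in $(n+|\Sigma_0|)^{O(n^{4/5})}$ time.

We prove Theorem 3 in Sect. 4.

**Counting Problem for $D$**
**Instance:** An integer $n$, and access to $D$ and to $P_g$ for a linear cograph pattern $g$ with $|g|\le n$.
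**Question:** Find an $n$-profile of $g$ with $|\Sigma_0|=n^{O(1)}$.

**Theorem 4:** For every admissible $D$, the Counting Problem is solvable with probability at least $2/3$ in $2^{O(n^{4/5}\log^2n)}$ time.

We prove Theorem 4 in Sect. 5. Theorems 1, 3 and 4 together give the main result.

**Theorem 5:** For every alphabet $\Sigma$ and every admissible $D$, the linear cograph patterns have a learner under $D$ that uses $2^{O(n^{4/5}\log^2n)}$ examples and total time. Every learner for them needs $2^{\Omega(\sqrt n)}$ examples.

Our learner returns the target pattern itself. Its error probability can therefore be reduced to $\delta$ by a majority vote over $O(\log(1/\delta))$ runs.

## 4. Subexponential Time Algorithm for Solving the Reconstruction Problem

In this section we first show that tests with few leaves separate trees in a strong sense. We then turn this into an algorithm.

### 4.1 Interpolation by Tests with Few Leaves

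The idea is as follows. A test needs many branches at its root only if the trees to be separated share their children many times. In that case the set of distinct children is small, so each branch needs few leaves.

**Theorem 6:** Let $S$ be a finite nonempty set of trees, and let $N=\|S\|$. Every function $S\to\mathbb R$ is a linear combination of $N$-small tests.

*Proof.* We say that a test $t$ *detects* a function $\mu:S\to\mathbb R$ if $\sum_{T\in S}\mu(T)t(T)\ne0$. By linear algebra, the statement is equivalent to saying that every nonzero $\mu$ is detected by an $N$-small test. We prove it by induction on the largest height in $S$, and use the induction hypothesis in both forms.

After removing trees from $S$, we may assume that $\mu$ is nowhere zero. If $S$ contains a single leaf $a$, then the test $a$ detects $\mu$. This includes the basis of the induction.

Otherwise let $C$ be the set of all children of members of $S$. The induction hypothesis applies to each nonempty subset of $C$. For $A\in C$, let $e_A(T)$ be the number of children of $T$ equal to $A$, and let $m(A)=\sum_{T\in S}e_A(T)$. Then
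$$\sum_{A\in C}m(A)\,|A|=N.\tag{1}$$

For a polynomial $f$ in indeterminates $z_A$ $(A\in C)$, put
$$\mu[f]=\sum_{T\in S}\mu(T)\,f\big((e_A(T))_{A\in C}\big).$$
Distinct trees in $S$ give distinct points $(e_A(T))_A$. So $\mu[f]\ne0$ for some monomial $f$. Let $j$ be the least degree of such a monomial. For a function $\varphi$ on $C$, put $\ell_\varphi=\sum_A\varphi(A)z_A$. A test $\langle t_1,\dots,t_k\rangle$ detects $\mu$ exactly when $\mu[\ell_{t_1}\cdots\ell_{t_k}]\ne0$.

If $j=0$, then $*$ detects $\mu$. If $j=1$, then the nonzero function $A\mapsto\mu[z_A]$ on $C$ is detected by a $\|C\|$-small test $t$. The test $\langle t\rangle$ is $N$-small and detects $\mu$.

For $j\ge2$, it suffices to find functions $\varphi_1,\dots,\varphi_j$ on $C$ and numbers $\lambda_1,\dots,\lambda_j\le1/2$ such that each $\varphi_i$ is a linear combination of $(\lambda_iN)$-small tests, and
$$\mu[\ell_{\varphi_1}\cdots\ell_{\varphi_j}]\ne0,\qquad\sum_{i=1}^j\lambda_i^{4/5}\le1.\tag{2}$$
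Indeed, by multilinearity $\mu$ is then detected by some $\langle t_1,\dots,t_j\rangle$ in which $t_i$ is $(\lambda_iN)$-small. This test has at most $N^{4/5}$ leaves and branching depth at most $1+\log(N/2)=\log N$.

**Case $j=2$.** Since $\mu[z_A]=0$, each $A\in C$ is a child of at least two members of $S$. So $\|C\|\le N/2$ by (1).

Let $E$ be the space of functions on $S$ spanned by the $e_A$. We equip it with the bilinear form $\beta(f,f')=\sum_T\mu(T)f(T)f'(T)$, which is nonzero because $j=2$. For $f\in E$, let $K(f)=\{A\in C\mid\beta(f,e_A)\ne0\}$.

*Claim 1.* Some $f\in E$ satisfies $0<\|K(f)\|\le N/3$.

*Proof of Claim 1.* If $m(A)=2$, then $e_A$ is the indicator function of a pair $\{T,T'\}$ with $\mu(T)=-\mu(T')$. Let $\Gamma$ be the simple graph on $S$ whose edges are these pairs. We identify each edge with its indicator function.

An edge $e=\{T,T'\}$ is $\beta$-orthogonal to itself and to all edges disjoint from it. Also $K(e)\ne\emptyset$, because $\beta(e,e_B)=\mu(T)(e_B(T)-e_B(T'))$ for all $B\in C$, and $T\ne T'$.

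We choose $f_1,f_2,f_3\in E$, not necessarily distinct, such that each $K(f_i)$ is nonempty and each edge is orthogonal to some $f_i$.

- If $\Gamma$ has no edge, take any $f$ with $K(f)\ne\emptyset$ three times.
- Suppose that some vertex has three neighbors $T_1,T_2,T_3$, along edges $e_1,e_2,e_3$. Take $f_1=e_1-e_2$, $f_2=e_2-e_3$ and $f_3=e_3-e_1$. Then $\beta(f_i,e_i)=\mu(T_i)\ne0$. The three numbers $\mu(T_i)$ are equal, so an edge contains at most one $T_i$. It therefore misses the support of some $f_i$.
- Otherwise each edge meets at most two other edges. Take three distinct edges, or all edges with repetitions if there are fewer than three.

Now each $A\in C$ belongs to $K(f_i)$ for at most $m(A)$ indices $i$. Hence $\sum_{i=1}^3\|K(f_i)\|\le N$ by (1). (*End of Proof of Claim* 1)

Take $f$ from Claim 1. By the induction hypothesis for $K(f)$, some $(N/3)$-small test $\varphi_1$ satisfies $\sum_A\beta(f,e_A)\varphi_1(A)\ne0$. Write $f=\sum_A\varphi_2(A)e_A$. Then $\mu[\ell_{\varphi_1}\ell_{\varphi_2}]\ne0$. By the induction hypothesis for $C$, the function $\varphi_2$ is a linear combination of $(N/2)$-small tests. Since $3^{-4/5}+2^{-4/5}<0.42+0.58=1$, condition (2) holds.

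**Case $j\ge3$.** Number the members of $C$ as $A_1,\dots,A_q$ so that $m(A_1)\ge\dots\ge m(A_q)$, and write $z_i=z_{A_i}$. We compare two monomials at the largest index where their exponents differ. The one with the larger exponent there is the larger monomial. This order is preserved by multiplication.

Let $z^a=z_1^{a_1}\cdots z_q^{a_q}$ be the largest monomial of degree $j$ with $\mu[z^a]\ne0$. Thus $\mu[\cdot]$ vanishes on all monomials of smaller degree, and on all larger monomials of degree $j$. Put $M=\prod_i(a_i+1)$, so that $M\ge j+1\ge4$.

*Claim 2.* $m(A_i)\ge a_iM/2$ for all $i$.

*Proof of Claim 2.* Fix $s$ with $1\le s\le a_i$. Let $a'$ be $a$ with its $i$-th entry decreased by $s$. For the integer vectors $c$ with $0\le c\le a'$ entrywise, consider
$$f_c=z_i(z_i-1)\cdots(z_i-s+1)\,z^c .$$
Let $f$ be a nontrivial linear combination of these polynomials. Among the $c$ with nonzero coefficient and maximum degree, take the one with the smallest $z^c$. Then $fz^{a'-c}$ is a nonzero multiple of $z^a$, plus a combination of larger monomials of degree $j$ and monomials of smaller degree. So $\mu[fz^{a'-c}]\ne0$, and $f$ does not vanish identically on $S$.

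Hence the $f_c$ are linearly independent as functions on $S$. They all vanish at each $T$ with $e_{A_i}(T)<s$. Therefore
$$\big|\{T\in S\mid e_{A_i}(T)\ge s\}\big|\ \ge\ (a_i-s+1)\,\frac{M}{a_i+1}.$$
Summing over $s=1,\dots,a_i$ proves the claim. (*End of Proof of Claim* 2)

For each $i$ with $a_i\ge1$, put $\lambda_i=2/(a_iM)\le1/2$. By (1), the numbering of $C$, and Claim 2,
$$\|\{A_1,\dots,A_i\}\|\le N/m(A_i)\le\lambda_iN.$$
So some linear combination $\varphi_i$ of $(\lambda_iN)$-small tests has value $1$ at $A_i$ and value $0$ at $A_1,\dots,A_{i-1}$. Then $\ell_{\varphi_i}$ is $z_i$ plus a combination of $z_{i+1},\dots,z_q$. Consequently $\prod_i\ell_{\varphi_i}^{a_i}$ is $z^a$ plus a combination of larger monomials of degree $j$, and
$$\mu\Big[\prod_i\ell_{\varphi_i}^{a_i}\Big]=\mu[z^a]\ne0 .$$
We use each $\varphi_i$ exactly $a_i$ times in (2). It remains to check the inequality.

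*Claim 3.* $\sum_{i:\,a_i\ge1}a_i\lambda_i^{4/5}\le1$.

*Proof of Claim 3.* The inequality says that $\sum_ia_i^{1/5}\le(M/2)^{4/5}$. Let $k$ be the number of nonzero entries of $a$, and $\alpha$ the largest entry. Since $M\ge2^{k-1}(\alpha+1)$, it is enough that
$$k^5\alpha\le16^{k-1}\big((\alpha+1)/2\big)^4 .$$
For $k\ne2$, this follows from $k^5\le16^{k-1}$ and $\alpha\le((\alpha+1)/2)^2$. For $k=2$, it reads $32\alpha\le(\alpha+1)^4$. This holds because $j\ge3$ forces $\alpha\ge2$. (*End of Proof of Claim* 3)

This completes the induction. □

**Corollary 1:** Any two distinct trees with at most $n$ leaves are distinguished by a test with at most $(2n)^{4/5}$ leaves.

### 4.2 Reconstruction Algorithm for Cotrees

Let $T=\mathrm{cot}_0(g)$ and $\Lambda_0=\Sigma_0\cup\{\xi\}$. Let $C_d$ be the set of distinct subtrees of $T$ rooted at depth $d$. Subtrees at the same depth are disjoint, so $\|C_d\|\le n$.

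Let $U_d$ be the set of $n$-small tests over $\Lambda_0\cup\{*\}$ of height at most $n-d$. By Theorem 6 and Proposition 3(1), $U_d$ spans the space $\mathbb R^{C_d}$ of real functions on $C_d$. Algorithm 1 computes in this space before it knows $C_d$. As above, $e_B(A)$ is the number of children of $A$ equal to $B$.

**Algorithm 1** RECONSTRUCT

```
Input: n and an n-profile of g
Output: g
 1: C_{n+1} := ∅
 2: for d := n downto 0 do
 3:   Choose a basis of R^{C_d} from U_d
 4:   I := {the constant function 1}, or I := ∅ if the basis is empty
 5:   for each f in Λ_0 ∪ {e_B | B ∈ C_{d+1}} do
 6:     Replace each ι ∈ I by the nonzero functions among
          ι · Π_{0≤k≤n, k≠i} (f − k)/(i − k)     (i = 0,...,n),
        each keeping the records of ι and the new record "f = i"
 7:   end for
 8:   Read off one member of C_d from the records of each ι ∈ I
 9: end for
10: return the pattern whose tree cot_0 is the member of C_0
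```

**Lemma 1:** Algorithm RECONSTRUCT solves the Reconstruction Problem in time polynomial in $n$ and $|\mathcal T(n,\Sigma_0)|$.

*Proof.* Define a positive definite inner product on $\mathbb R^{C_d}$ by
$$(f,f')_d=\sum_{v\text{ of depth }d}f(T[v])\,f'(T[v]).$$
Let $u,u',u''\in U_d$. By Proposition 3, $(uu',u'')_d$ is either zero because the product $uu'u''$ is zero, or equal to the entry of the profile for $\langle uu'u''\rangle^d$. Since $*\in U_d$, we also know all values $(u,u')_d$.

We can therefore choose a basis in line 3 greedily, using Gram determinants. It has $|C_d|\le n$ elements. The coordinates of a function are determined by its inner products with the basis. So we can find the coordinates of any combination of tests in $U_d$, and of the product of two functions given by their coordinates.

We show by downward induction that round $d$ finds $C_d$, together with the coordinates of the indicator function of each member. Suppose that the indicator of $B$ on $C_{d+1}$ is $\sum_ic_iu_i$ with $u_i\in U_{d+1}$. Then $e_B=\sum_ic_i\langle u_i\rangle$ on $C_d$, and $\langle u_i\rangle\in U_d$. The labels in $\Lambda_0$ are themselves tests in $U_d$. Thus every $f$ in line 5 is available.

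Each such $f$ takes values in $\{0,\dots,n\}$. So the product over $k$ in line 6 is the indicator of the set where $f=i$. Hence $I$ always consists of the indicators of the blocks of a partition of $C_d$. The values of all the $f$ at $A$ give its label if $A$ is a leaf, and its multiset of children otherwise. So the final blocks are singletons, and line 8 recovers their members.

Every function formed in line 6, including each partial product, has rational values of bit length $n^{O(1)}$. Its coordinates are obtained from these values by inverting an integer matrix of order at most $n$, whose entries are values of tests and are at most $n^n$. So the coordinates also have bit length $n^{O(1)}$. □

Theorem 3 in Sect. 3 follows from Lemma 1 and the bound on $|\mathcal T(n,\Sigma_0)|$.

## 5. Subexponential Time Algorithm for Solving the Counting Problem

In this section $D$ is admissible. An example does not show which of its vertices come from variables. We count the variables below a node by a variance, and we use cumulants to sum such quantities over all nodes of a given depth. This avoids matching the nodes of different examples.

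### 5.1 Filtering Examples and Detecting Variables

Fix a graph $H_0$ of minimum size in the support of $D$, and another graph $H_1$ in the support. Fix a rational number $\sigma$ with $0<\sigma\le D(H_0)D(H_1)2^{-|H_0|-|H_1|}$.

Take $\varepsilon\in(0,1]$ with $\kappa=\mathbb E_{H\sim D}|H|^\varepsilon<\infty$. Let $Z=n^{O(1)}$ be a power of two with $Z\ge(2n\kappa)^{1/\varepsilon}$, and put $z=1-1/Z$. The *filter* accepts a graph $G$ with probability $z^{|G|}$. It tosses one coin for each vertex and stops at the first rejection, so it inspects at most $Z$ vertices on average.

**Lemma 2:** Let $g$ be linear with $|g|\le n$. Let $D'(H)$ be proportional to $D(H)z^{|H|}$.

1. A random example of $g$ is accepted with probability at least $1/2$.
2. The accepted examples are distributed as random examples of $g$ under $D'$.
3. An accepted example $G$ satisfies $\mathbb E|G|^k\le(kZ)^k$ for all $k\ge1$.
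4. $D'$ has the same support as $D$, and $D'(H_0)D'(H_1)\ge\sigma$.

*Proof.* The rejection probability of $G$ is at most $\min(1,|G|/Z)\le(|G|/Z)^\varepsilon$. By subadditivity of $x^\varepsilon$, an unfiltered example satisfies $\mathbb E|G|^\varepsilon\le n\kappa$. This gives item 1. Since $g$ is linear, $z^{|g\theta|}$ is a constant times $\prod_xz^{|\theta(x)|}$, which gives item 2. Item 3 follows from item 1 and $x^kz^x\le x^ke^{-x/Z}\le(kZ/e)^k$. Item 4 follows from $z\ge1/2$. □

A draw from $D$ is a random example of a single variable, so Lemma 2 also applies to these draws. We filter both sources. **From now on $D$ denotes $D'$**, and $D_\tau$ and $Q_\tau(T)$ are defined from it. In particular, the sizes of all random trees below have finite moments of all orders.

**Lemma 3:** For each $\tau$ there is a function $f_\tau$ on trees, determined by $H_0$ and $H_1$ and computable in polynomial time, with $0\le f_\tau(T)\le|T|$ and the following property. Its variance $\sigma_\tau$ under $D_\tau$ is at least $\sigma$, and for every pattern tree $T$ its variance under $Q_\tau(T)$ is $\sigma_\tau\cdot\langle\xi\rangle(T)$.

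*Proof.* Consider the function that counts all children of a tree, and the functions $e_A$ for the children $A$ of $\mathrm{cot}_\tau(H_0)$. If all of them agreed on $\mathrm{cot}_\tau(H_0)$ and $\mathrm{cot}_\tau(H_1)$, these trees would be equal. Let $f_\tau$ be one that differs on them. It is integer valued, so $\sigma_\tau\ge D(H_0)D(H_1)\ge\sigma$.

Under $Q_\tau(T)$, the value of $f_\tau$ is a sum of independent contributions from the children of $T$. Each child $\xi$ contributes variance $\sigma_\tau$. Any other child $B$ yields exactly one child of the random tree, and we claim that its contribution is constant.

This is clear if $f_\tau$ counts all children, or if $B$ has no $\xi$-leaf. Otherwise $f_\tau=e_A$, and $B$ has a $\xi$-leaf and at least one further leaf. The resulting child then has more than $|H_0|\ge|A|$ leaves, so it contributes $0$. □

### 5.2 Statistics for Tests

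**Definition 6 (Statistic):** A *statistic of class $(r,w)$* is a rational valued function $\varphi$ of at most $r$ trees such that $|\varphi|\le s^w$, where $s$ is the total number of leaves of the arguments. For a distribution $Q$, we write $\varphi(Q)$ for the expectation of $\varphi$ on independent arguments drawn from $Q$. Statistics of graphs are defined in the same way, with vertices in place of leaves.

Suppose that $\varphi$ and $\varphi'$ have classes $(r,w)$ and $(r',w')$. Their product on disjoint lists of arguments has class $(r+r',w+w')$, and its expectation is $\varphi(Q)\varphi'(Q)$.

Let $\varphi$ have exactly $r$ arguments and class $(r,w)$. For $d\ge1$, define
$$(S_d\varphi)(T_1,\dots,T_r)=\sum_\pi\frac{(-1)^{r-|\pi|}(|\pi|-1)!}{(r-1)!}\sum_{v_1,\dots,v_r}\varphi(A_1,\dots,A_r).\tag{3}$$
Here $\pi$ ranges over the partitions of $\{1,\dots,r\}$, and $|\pi|$ is the number of blocks. For each block $B$, the $v_i$ with $i\in B$ range over distinct nodes of depth $d$ in $T_{\min B}$. The tree $A_i$ is the subtree rooted at $v_i$.

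There are at most $r^r\le s^r$ partitions, and at most $s^r$ choices of nodes for each. The subtrees $A_i$ are disjoint, so they have at most $s$ leaves in total. Hence $S_d\varphi$ has class $(r,w+2r)$.

**Lemma 4:** For every pattern tree $T$,
$$(S_d\varphi)(Q_\tau(T))=\sum_v\varphi\big(Q_{\tau+d}(T[v])\big)+\sum_{j=1}^d(S_{d-j+1}\varphi)(D_{\tau+j-1})\cdot\langle\xi\rangle^j(T),\tag{4}$$
where $v$ ranges over the nodes of depth $d$ in $T$ that are not $\xi$-leaves.

*Proof.* The value $(S_d\varphi)(Q)$ depends only on the distribution of the multiset $Y$ of subtrees at depth $d$ in a tree drawn from $Q$. Denote it by $\gamma(Y)$. Formula (3) defines $\gamma(Y)$ for every random multiset of trees whose total size has finite moments. We prove two properties.

(i) If $Y$ and $Y'$ are independent, then $\gamma(Y\uplus Y')=\gamma(Y)+\gamma(Y')$.

(ii) If $Y$ consists of exactly one tree, with distribution $Q'$, then $\gamma(Y)=\varphi(Q')$.

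Both identities are linear in $\varphi$, and the sums involved converge absolutely. So we may assume that $\varphi$ is the indicator of one tuple $(A_1,\dots,A_r)$. In the ring $\mathbb R[y_1,\dots,y_r]/(y_1^2,\dots,y_r^2)$, put
$$F_Y=\mathbb E\prod_{A\in Y}\Big(1+\sum_{i:\,A_i=A}y_i\Big).$$
The coefficient $m_B$ of $\prod_{i\in B}y_i$ in $F_Y$ is the expected number of ways to choose, for the indices $i\in B$, distinct occurrences of $A_i$ in $Y$. Consider the finite sum $\log F_Y=\sum_{k\ge1}(-1)^{k-1}(F_Y-1)^k/k$. Its coefficient of $y_1\cdots y_r$ is
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}m_B=(-1)^{r-1}(r-1)!\,\gamma(Y).$$
Now (i) follows from $F_{Y\uplus Y'}=F_YF_{Y'}$. In the situation of (ii), we have $F_Y=1+\sum_iQ'(A_i)y_i$. The same coefficient is then $(-1)^{r-1}(r-1)!\prod_iQ'(A_i)$, which proves (ii).

For $Q=Q_\tau(T)$, the multiset $Y$ is a union of the following pieces. Each node $v$ in (4) gives one tree with distribution $Q_{\tau+d}(T[v])$. Each $\xi$-leaf of depth $j\le d$ gives the subtrees at depth $d-j+1$ of a tree drawn from $D_{\tau+j-1}$. There are $\langle\xi\rangle^j(T)$ such leaves. The pieces depend on disjoint sets of $\xi$-leaves, so they are independent. Thus (i) and (ii) give (4). □

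The second sum in (4) is an error caused by the values of the variables. We next show that all such errors can be expressed by simpler tests.

A *reduct* of a test $t$ is obtained by replacing one or more disjoint proper subtrees, none of which is the leaf $\xi$, with the leaf $\xi$. The *rank* of a test is the number of its nodes that are not $\xi$-leaves. A reduct of $t$ has smaller rank than $t$, and $\mathcal T(n,\Sigma_0)$ is closed under taking reducts. Put $\omega(t)=|t|(b(t)+1)$.

**Lemma 5:** Let $t\ne\xi$ be a test of height at most $n$, and let $\tau\in\{0,1\}$. We can construct a statistic $\varphi_{t,\tau}$ of trees, statistics $\psi_0,\dots,\psi_\nu$ of graphs, and reducts $t_1,\dots,t_\nu$ of $t$, such that
$$\varphi_{t,\tau}(Q_\tau(T))=\psi_0(D)\,t(T)+\sum_{i=1}^\nu\psi_i(D)\,t_i(T)\tag{5}$$
for every pattern tree $T$. Moreover, the following hold.

1. $\psi_0(D)\ge\sigma^{|t|}$.
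2. All these statistics have class $(2|t|,6\omega(t))$, and $\nu+1\le(n+2)^{\omega(t)}$.
3. The construction takes $n^{O(\omega(t))}$ time. Each statistic can be evaluated in $(ns)^{O(\omega(t))}$ time on arguments of total size $s$.

*Proof.* We call a test *basic* if it is a leaf in $\Sigma\cup\{*\}$, or is $\langle\xi\rangle$, or has at least two children. Every other test except $\xi$ has the form $\langle u\rangle^d$ with $d\ge1$ and $u$ basic.

We use induction on the number of nodes of $t$. For basic $t$ we prove a sharper form of item 2: the class is $(2|t|,\,6|t|b(t)+2|t|)$, and $\nu+1\le(n+2)^{|t|b(t)}$. There are four cases.

(a) *$t\in\Sigma\cup\{*\}$.* Take $\varphi_{t,\tau}=t$, $\psi_0=1$ and $\nu=0$. Equation (5) holds because the random tree equals $T$ if $T$ is a leaf, and has an internal root otherwise.

(b) *$t=\langle\xi\rangle$.* Take $\varphi_{t,\tau}(T_1,T_2)=(f_\tau(T_1)-f_\tau(T_2))^2/2$. It has class $(2,2)$, and its expectation is the variance of $f_\tau$. Let $\psi_0$ be the same function applied to the trees $\mathrm{cot}_\tau$ of two graphs, and let $\nu=0$. Lemma 3 gives (5) and item 1.

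(c) *$t=\langle u_1,\dots,u_k\rangle$ with $k\ge2$.* Let $\varphi_{t,\tau}$ be the product of the statistics $\varphi_{\langle u_i\rangle,\tau}$ on disjoint arguments. Multiply their identities (5) and expand. Each reduct of $\langle u_i\rangle$ has the form $\langle u_i'\rangle$, and $\prod_i\langle u_i'\rangle=\langle u_1',\dots,u_k'\rangle$. So the product of the first terms gives $t$, and every other product gives a reduct of $t$. Each coefficient is the expectation of a product of statistics on disjoint arguments. The bounds follow from $\sum_i|u_i|=|t|$ and $\sum_i\omega(\langle u_i\rangle)\le|t|b(t)$.

(d) *$t=\langle u\rangle^d$ with $d\ge1$ and $u$ basic.* Take $\varphi_{t,\tau}=S_d\varphi_{u,\tau+d}$. Apply (4), and insert the identity (5) for $u$ into the first sum. For each test $u'$ in that identity,
$$\sum_vu'(T[v])=\begin{cases}\langle u'\rangle^d(T)&\text{if }u'\ne *,\\ \langle *\rangle^d(T)-\langle\xi\rangle^d(T)&\text{if }u'=*.\end{cases}$$
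Indeed, $u'$ is never the leaf $\xi$, so it vanishes on $\xi$-leaves unless it is $*$. The case $u'=*$ occurs only if $u=*$.

The term for $u'=u$ gives $t$ with an unchanged coefficient. If $u'$ is a reduct of $u$, then $\langle u'\rangle^d$ is a reduct of $t$. The tests $\langle\xi\rangle^j$ with $1\le j\le d$ are also reducts of $t$. Their coefficients in (4) are expectations of statistics of graphs, obtained by composing with $\mathrm{cot}_{\tau+j-1}$.

The number of terms grows by at most $d+1\le n+1$, hence by a factor of at most $n+2$. The second parameter of the class grows by at most $4|t|$. Since $|t|=|u|$ and $b(t)=b(u)$, the sharper bounds for $u$ give item 2 for $t$.

For item 3, each statistic is an expression with $O(|t|)$ products and operators $S_d$. These operators are nested at most $b(t)+1$ deep, and each has at most $s^{4|t|}$ summands. Direct construction and evaluation therefore meet the stated bounds. □

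### 5.3 Counting Algorithm

Let $W=\lceil3n^{4/5}(\log n+2)\rceil$, so that $\omega(t)\le W$ for all $t\in\mathcal T(n,\Sigma_0)$. Put
$$\eta=\frac{\sigma^W}{10(n+2)^{2W}} .$$
Algorithm 2 solves the equations (5) in order of rank. Each solution is rounded to an integer before it is used, so errors do not accumulate.

**Algorithm 2** COUNT

```
Input: n, filtered examples of g, and filtered draws from D
Output: an n-profile of g
 1: Draw examples until one has at most 2Z vertices
 2: Σ_0 := the set of labels of this example;  val(ξ) := 0
 3: for each test t ≠ ξ in T(n, Σ_0), in order of increasing rank, do
 4:   Construct φ_{t,0}, ψ_0,...,ψ_ν and t_1,...,t_ν by Lemma 5
 5:   F := an average of φ_{t,0} over the trees cot_0 of new examples
 6:   c_i := an average of ψ_i over new draws from D   (i = 0,...,ν)
 7:   val(t) := the integer nearest to
               (F − c_1 val(t_1) − ... − c_ν val(t_ν)) / c_0
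 8: end for
 9: return Σ_0 and the table val
```

**Lemma 6:** If each average is taken over $n^{O(W)}$ independent trials, with a sufficiently large constant in the exponent, then Algorithm COUNT solves the Counting Problem with probability at least $5/6$. Its expected running time is $n^{O(W)}$.

*Proof.* By Lemma 2(3) and Markov's inequality, line 1 needs at most two filtered examples on average. Every example contains all labels from $\Sigma$ that occur in $g$, and $|\Sigma_0|\le2Z=n^{O(1)}$.

There are $n^{O(W)}$ averages in total. If $s$ is the total size of at most $2W$ filtered graphs, then Lemma 2(3) and Minkowski's inequality give
$$\mathbb E\,s^k\le(2WkZ)^k\qquad(k\ge1).\tag{6}$$
So each statistic has variance at most $\mathbb E\,s^{12W}=n^{O(W)}$. Also $1/\eta=n^{O(W)}$. By Chebyshev's inequality and a union bound, $n^{O(W)}$ trials per average ensure that, with probability at least $5/6$, all averages are within $\eta$ of their expectations.

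Assume that this event occurs, and let $T=\mathrm{cot}_0(g)$. The root of $T$ is internal, so $\mathrm{val}(\xi)=0$ is correct. We show by induction on the rank that $\mathrm{val}(t)=t(T)$ for all other $t$.

By Proposition 2, the expectation of $F$ is the left side of (5) for $\tau=0$. The values $\mathrm{val}(t_i)$ are correct by the induction hypothesis. All values of tests in (5) are at most $n^W$ by Proposition 3(1). Hence
$$\Big|F-\sum_{i=1}^\nu c_i\,\mathrm{val}(t_i)-c_0\,t(T)\Big|\le\eta\big(1+(\nu+1)n^W\big)\le\frac{\sigma^W}5 .$$
Moreover $c_0\ge\sigma^W-\eta\ge0.9\,\sigma^W$. So the quotient in line 7 differs from the integer $t(T)$ by less than $1/2$. Outside the assumed event, the algorithm may stop as soon as $c_0\le0$ or a computed value falls outside $[0,n^W]$.

By Lemma 5(3) and (6), one trial takes expected time $n^{O(W)}$. This includes filtering and the construction of cotrees. There are $n^{O(W)}$ trials, which gives the time bound. □

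We stop the algorithm when it exceeds six times the bound on its expected running time. It then succeeds with probability at least $2/3$ and runs in time $n^{O(W)}=2^{O(n^{4/5}\log^2n)}$. This proves Theorem 4 in Sect. 3, and completes the proof of Theorem 5.

## 6. Conclusion and Future Work

We studied the total cost of identifying linear cograph patterns from random positive data. First, we showed that $2^{\Omega(\sqrt n)}$ examples are necessary under every distribution. We also showed that conservative inference, repeated variables, and general graphs of bounded treewidth each force $2^{\Omega(n)}$ examples. Next, we proved that tests with a sublinear number of leaves span all functions on a finite set of unordered trees. Finally, we used this to obtain a learner with total time $2^{O(n^{4/5}\log^2n)}$.

The main open problem is the exact exponent. An exponent smaller than $4/5$ in Theorem 6 would carry over to Theorem 5 with no other change. It is also open whether subexponential learning extends to the classes of graphs with few $P_4$'s proposed in [19]. Theorem 2 shows that having a unique tree representation, which modular decomposition provides for every graph, is not enough. Lastly, our lower bounds concern exact identification. They leave open whether one can find, in polynomial time, a pattern whose distribution of examples is close to that of the target.

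## References

[1] D. Angluin, "Inductive Inference of Formal Languages from Positive Data," Information and Control, vol.45, no.2, pp.117–135, 1980.

[2] J.-Y. Cai, M. Fürer, and N. Immerman, "An Optimal Lower Bound on the Number of Variables for Graph Identification," Combinatorica, vol.12, no.4, pp.389–410, 1992.

[3] J. Case, S. Jain, R. Reischuk, F. Stephan, and T. Zeugmann, "Learning a Subclass of Regular Patterns in Polynomial Time," Theoretical Computer Science, vol.364, no.1, pp.115–131, 2006.

[4] A. Clifton, É. Czabarka, A. Dossou-Olory, K. Liu, S. Loeb, U. Okur, L. Székely, and K. Wicke, "Decks of Rooted Binary Trees," arXiv:2311.02255, 2023.

[5] D.G. Corneil, H. Lerchs, and L. Stewart Burlingham, "Complement Reducible Graphs," Discrete Applied Mathematics, vol.3, no.3, pp.163–174, 1981.

[6] D.J. Daley and D. Vere-Jones, An Introduction to the Theory of Point Processes, vol.I, 2nd ed., Springer, 2003.

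[7] S. Davies, M.Z. Rácz, and C. Rashtchian, "Reconstructing Trees from Traces," arXiv:1902.05101, 2019.

[8] Z. Dvořák, "On Recognizing Graphs by Numbers of Homomorphisms," Journal of Graph Theory, vol.64, no.4, pp.330–342, 2010.

[9] T. Gallai, "Transitiv orientierbare Graphen," Acta Mathematica Academiae Scientiarum Hungaricae, vol.18, pp.25–66, 1967.

[10] O. Geil and T. Høholdt, "Footprints or Generalized Bezout's Theorem," IEEE Trans. Inf. Theory, vol.46, no.2, pp.635–641, 2000.

[11] C. Groenland, T. Johnston, A. Scott, and J. Tan, "Reconstruction from Smaller Cards," arXiv:2103.13359, 2021.

[12] M. Kearns and L. Pitt, "A Polynomial-Time Algorithm for Learning $k$-Variable Pattern Languages from Examples," Proc. 2nd Annual Workshop on Computational Learning Theory, pp.57–71, 1989.

[13] A. McGregor and R. Sengupta, "Graph Reconstruction from Noisy Random Subgraphs," arXiv:2405.04261, 2024.

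[14] H.M. Möller and H.J. Stetter, "Multivariate Polynomial Equations with Multiple Zeros Solved by Matrix Eigenproblems," Numerische Mathematik, vol.70, pp.311–329, 1995.

[15] A. Perry, J. Weed, A.S. Bandeira, P. Rigollet, and A. Singer, "The Sample Complexity of Multi-Reference Alignment," arXiv:1707.00943, 2017.

[16] L. Pitt, "Inductive Inference, DFAs, and Computational Complexity," Proc. Analogical and Inductive Inference (AII '89), Springer, LNAI, vol.397, pp.18–44, 1989.

[17] P. Rossmanith and T. Zeugmann, "Stochastic Finite Learning of the Pattern Languages," Machine Learning, vol.44, pp.67–91, 2001.

[18] T. Shinohara, "Polynomial Time Inference of Extended Regular Pattern Languages," RIMS Symposia on Software Science and Engineering, Springer, LNCS, vol.147, pp.115–127, 1982.

[19] T. Shoudai, Y. Yoshimura, Y. Suzuki, T. Uchida, and T. Miyahara, "Polynomial Time Learnability of Graph Pattern Languages Defined by Cographs," IEICE Trans. Inf. & Syst., vol.E101-D, no.3, 2018. DOI: 10.1587/transinf.2017FCP0005.
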